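\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,bm}
\usepackage[breaklinks,colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Realising entropic conjugation: a sharp threshold in the number of sources and targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Entropic conjugation exchanges redundancy and synergy in the information that several sources provide about one target. This result of Rosas \emph{et al.} is an identity between formulas, and it leaves open whether any system has the conjugated informations. Here we extend the identity to any number of targets and determine the sizes for which it can always be realised. We consider finite-valued variables, and ask for a conjugate system, on any finite alphabets, that matches all conjugated source--target informations. With one source or one target, every system has a conjugate. With two sources and two targets, every system has conjugates to arbitrary accuracy, but not always an exact one. For every other size and every prescribed factor, some binary system has no conjugate even up to that factor. The first two regimes are exactly those in which the non-negativity of conditional mutual information describes the closure of the attainable source--target informations.
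\end{abstract}

\maketitle

A group of variables can hold information redundantly, so that each of them reveals it, or synergistically, so that only the group does. Partial information decomposition (PID) organises these possibilities into a lattice of atoms for a single target~\cite{williams,bits}. Integrated information decomposition ($\Phi$ID) does the same for several targets, such as the future states of the parts of a dynamical system~\cite{phiid}. Rosas \emph{et al.}~\cite{rosas} showed that reversing the PID lattice acts on conditional mutual informations as a simple substitution of entropies, which they called \emph{entropic conjugation}. Related lattice dualities appear in Refs.~\cite{chicharro,observables}.

That theorem concerns one target, and it compares two expressions evaluated on the same distribution. One may ask for more: does each system have a partner that carries synergistically what the first carries redundantly, and conversely? Work on entropy vectors suggests caution. Up to single-variable terms, entropic conjugation is polymatroid duality, which is realised for linear codes, for Gaussian vectors, and by conditioning on a quantum purification (see Ref.~\cite{sun}). However, Kaced found five variables whose dual is not a limit of entropy vectors~\cite{kaced}, and Wu, Liu and Kang found four (their example is reproduced and certified in Ref.~\cite{sun}). These examples do not decide our question. The inequalities behind them involve all three pairs within a triple of variables, so they are not statements about the information between sources and targets.

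Here we answer the question for all numbers of sources and targets. We first extend the theorem of Ref.~\cite{rosas} to several targets, and show that lattice reversal is the only positivity-preserving linear rule for which it holds. Our main result then separates three regimes, in which conjugate systems always exist, always exist approximately, or can fail to exist even approximately. In particular, the four-variable obstruction leaves no trace on the closure of the attainable source--target informations, whereas three sources and two targets are obstructed through these informations alone. All proofs are given in the Appendix.

\vspace{.4cm}
\paragraph{Conjugation of entropies and of atoms.}

All variables below take finitely many values, and logarithms are in base 2. We write $[n]=\{1,\dots,n\}$, $\bm Z^{\bm a}$ for the part of a random vector $\bm Z$ with indices in $\bm a$, and $-\bm a$ for the remaining indices. Entropic conjugation~\cite{rosas} is the linear extension of
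\begin{equation}
H(\bm Z^{\bm a})^* := H(\bm Z^{-\bm a})-H(\bm Z).
\end{equation}
For disjoint $\bm a,\bm b,\bm c$ it gives
\begin{equation}\label{eq:cmi}
I(\bm Z^{\bm a};\bm Z^{\bm b}|\bm Z^{\bm c})^*
= I(\bm Z^{\bm a};\bm Z^{\bm b}|\bm Z^{-(\bm a\cup\bm b\cup\bm c)}).
\end{equation}
We always conjugate with respect to all the variables of the system, targets included.

The PID atoms of $n$ sources are labelled by the set $\mathcal B_n$ of non-constant monotone Boolean functions on the subsets of $[n]$, where $f(\bm a)=1$ means that the atom can be accessed from the sources in $\bm a$~\cite{bits}. The lattice is reversed by the involution
\begin{equation}
f^\dagger(\bm a):=1-f(-\bm a).
\end{equation}
Theorem~1 of Ref.~\cite{rosas} says that applying $\dagger$ to the atoms of $I(\bm X^{\bm a};Y|\bm X^{\bm b})$ produces $I(\bm X^{\bm a};Y|\bm X^{\bm b})^*$.

\vspace{.4cm}
\paragraph{A duality for any number of targets.}

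Let a system $\bm Z$ be divided into $r\ge2$ blocks $\bm Z_1,\dots,\bm Z_r$ of $n_1,\dots,n_r\geq 1$ variables. Given sets $\bm a_k\subseteq[n_k]$ and $J\subseteq[r]$, let $\bm a_J$ collect the variables selected by the $\bm a_k$ with $k\in J$.

\begin{definition}\label{def:profile}
The \emph{profile} of the system is the array of interaction informations
\begin{equation}\label{eq:profile}
M(\bm a_1,\dots,\bm a_r):=\sum_{J\subseteq[r]}(-1)^{|J|+1}H(\bm Z^{\bm a_J}).
\end{equation}
A \emph{decomposition} is a family of real atoms $I_\partial^{\bm f}$, indexed by $\bm f\in\mathcal B_{n_1}\times\dots\times\mathcal B_{n_r}$, such that
\begin{equation}\label{eq:decomposition}
M=\sum_{\bm f}I_\partial^{\bm f}E_{\bm f},
\end{equation}
where $E_{\bm f}(\bm a_1,\dots,\bm a_r):=\prod_k f_k(\bm a_k)$.
\end{definition}

The main case is $r=2$, with sources $\bm X=(X_1,\dots,X_n)$ and targets $\bm Y=(Y_1,\dots,Y_m)$. There $M(\bm a,\bm b)=I(\bm X^{\bm a};\bm Y^{\bm b})$, and Eq.~\eqref{eq:decomposition} is the consistency condition obeyed by every $\Phi$ID, and by every PID when $m=1$. Let $\bm f^\dagger:=(f_1^\dagger,\dots,f_r^\dagger)$.

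\begin{theorem}\label{th:duality}
Every decomposition of a system with $r\geq2$ blocks satisfies
\begin{equation}\label{eq:duality}
M^\dagger:=\sum_{\bm f}I_\partial^{\bm f^\dagger}E_{\bm f}=(-1)^rM^*.
\end{equation}
Moreover, $\dagger$ is the only linear map on families of atoms that preserves their non-negativity and satisfies Eq.~\eqref{eq:duality} for all decompositions of all systems with these block sizes.
\end{theorem}

For $r=2$ and $m=1$, subtracting two entries of Eq.~\eqref{eq:duality} recovers the theorem of Ref.~\cite{rosas}. When every block is a single variable there is only one atom, and Eq.~\eqref{eq:duality} becomes the rule $\mathrm{II}^*=(-1)^r\,\mathrm{II}$ for the interaction information, which was derived separately there.

\vspace{.4cm}
\paragraph{Conjugate systems.}

Theorem~\ref{th:duality} shows that $M^\dagger$ does not depend on the choice of atoms. Hence the following notion needs no particular measure of redundancy.

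\begin{definition}
A \emph{conjugate} of a system with profile $M$ is a system with the same block sizes, on any finite alphabets, whose profile is $M^\dagger$.
\end{definition}

Equivalently, reversing any decomposition of the first system gives a decomposition of the second. For $r=2$, the profile determines, and is determined by, the \emph{elementary terms}
\begin{equation}\label{eq:elementary}
T=I(X_i;Y_j|\bm X^{\bm a},\bm Y^{\bm b}),\qquad i\notin\bm a,\ j\notin\bm b,
\end{equation}
which are permuted by Eq.~\eqref{eq:cmi}. A conjugate is thus a system whose elementary terms $\widetilde T$ satisfy $\widetilde T=T^*$. We can now state the main result.

\begin{theorem}\label{th:main}
Consider finite-valued systems of $n$ sources and $m$ targets.
\begin{itemize}
\item[(i)] If $n=1$ or $m=1$, every system has a conjugate.
\item[(ii)] If $n=m=2$, then for every system $M^\dagger$ is a limit of profiles. An exact conjugate exists whenever all sixteen elementary terms are positive, but there is a system of four bits that has none.
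\item[(iii)] In all other cases, for every $C\ge1$ there are a system of binary variables and a $\delta>0$ such that no system satisfies
\begin{equation}\label{eq:approx}
C^{-1}T^*-\delta\le\widetilde T\le C\,T^*+\delta
\end{equation}
for all elementary terms.
\end{itemize}
\end{theorem}

The positive statements come from a description of the attainable profiles. Let $\mathcal P_{n,m}$ be the polyhedral cone of real arrays $M(\bm a,\bm b)$ that vanish when $\bm a$ or $\bm b$ is empty and satisfy
\begin{equation}\label{eq:cone}
M(\bm ai,\bm bj)-M(\bm ai,\bm b)-M(\bm a,\bm bj)+M(\bm a,\bm b)\ge0
\end{equation}
for $i\notin\bm a$ and $j\notin\bm b$, where $\bm ai=\bm a\cup\{i\}$. For a profile, the left side is the term~\eqref{eq:elementary}. Therefore both $M$ and $M^\dagger=M^*$ lie in $\mathcal P_{n,m}$.

\begin{theorem}\label{th:cone}
The closure of the set of profiles equals $\mathcal P_{n,m}$ if and only if $\min(n,m)=1$ or $n=m=2$. In the first case every point of the cone is a profile. In the second, so is every point at which all the inequalities~\eqref{eq:cone} are strict.
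\end{theorem}

The threshold is specific to two blocks. With more blocks the interaction information can take either sign, and this removes every constraint.

\begin{proposition}\label{prop:blocks}
If $r\ge3$, every real array that vanishes when some $\bm a_k$ is empty is a profile. In particular, every system has a conjugate.
\end{proposition}

We next describe the mechanism behind each regime of Th.~\ref{th:main}.

\vspace{.4cm}
\paragraph{Exchanging the atoms of one target.}

For $m=1$, the cone consists of the monotone set functions that vanish on the empty set. That all of them are attained is essentially the realisability of access functions in non-perfect secret sharing~\cite{farras}. We add that the conjugate can be chosen so that standard PIDs, computed on the new distribution, return exactly the reversed atoms.

\begin{proposition}\label{prop:atoms}
Every system $(\bm X,Y)$ with one target has a conjugate $(\widetilde{\bm X},\widetilde Y)$ such that
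\begin{equation}
I_\partial^{f}(\widetilde{\bm X};\widetilde Y)=I_\partial^{f^\dagger}(\bm X;Y)
\quad\text{for all } f\in\mathcal B_n,
\end{equation}
both for the Williams--Beer PID~\cite{williams} and for the minimum mutual information PID~\cite{mmi}.
\end{proposition}

\vspace{.4cm}
\paragraph{Two sources and two targets.}

The chain rule splits $I(\bm X;\bm Y)$ into four terms once we choose the source $s$ and the target $t$ that come first. Writing $\bar s,\bar t$ for the other indices, these are
\begin{equation}\label{eq:box}
\begin{aligned}
P(00|st)&=I(X_s;Y_t),\\
P(01|st)&=I(X_s;Y_{\bar t}|Y_t),\\
P(10|st)&=I(X_{\bar s};Y_t|X_s),\\
P(11|st)&=I(X_{\bar s};Y_{\bar t}|X_s,Y_t).
\end{aligned}
\end{equation}
Up to normalisation, this table is a no-signalling box with settings $s,t$. The extreme boxes are deterministic or of Popescu--Rohrlich type~\cite{pr,boxes}. The deterministic ones correspond to the sixteen atoms of $\Phi$ID. The others correspond, up to scaling and relabelling, to two arrays $N_1$ and $N_2$. Both have $N(12,12)=2$ and $N(s,12)=N(12,t)=1$, and their remaining entries are
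\begin{equation}\label{eq:rays}
\big(N_1(s,t)\big)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\big(N_2(s,t)\big)=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\end{equation}

The array $N_1$ is the profile of two independent fair bits $X_1,X_2$ with $Y_1=X_1$ and $Y_2=X_1\oplus X_2$. The array $N_2$ violates Ingleton's inequality~\cite{ingleton},
\begin{equation*}
I(X_1;Y_1)\le I(X_1;Y_1|X_2)+I(X_1;Y_1|Y_2)+I(X_2;Y_2),
\end{equation*}
so it cannot be approached by linear codes. We approach it by hiding one element in two large random sets.

\begin{proposition}\label{prop:hidden}
Let $k\geq1$ and let $V$ be uniform on $G=\mathbb Z_2^k$. Given $V$, let $A$ and $B$ be independent uniformly random subsets of $G\setminus\{V\}$. Let $R$ be uniform on $G$ and independent of $(V,A,B)$, and put $S=R+\sum_{g\in A\cap B}g$. Then the profile of
\begin{equation}
\begin{aligned}
X_1&=(A,R), & X_2&=(A\cup\{V\},R),\\
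Y_1&=(B,S), & Y_2&=(B\cup\{V\},S)
\end{aligned}
\end{equation}
differs from $kN_2$ by at most two bits in each entry.
\end{proposition}

Inserting $V$ into only one of the sets leaves their intersection unchanged, so three of the four source--target pairs obey a constraint worth $k$ bits. Inserting it into both shifts the sum by $V$, which destroys the constraint. Hiding a position in a long random word is also a key step in Csirmaz's Ingleton-violating distributions, which build on work of Takahashi~\cite{csirmaz}. The use of exponentially long random tables is in the spirit of amortised secret sharing~\cite{applebaum}.

\vspace{.4cm}
\paragraph{An obstruction with three sources.}

A third source brings a constraint that does not follow from Eq.~\eqref{eq:cone}.

\begin{proposition}\label{prop:inequality}
Every system of three sources and two targets satisfies
\begin{align}\label{eq:inequality}
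I(X_1;Y_1)\le{}& I(X_2;Y_1)+I(X_1;Y_2|X_3)\nonumber\\
&+I(X_3;Y_2|X_2)+2I(X_1,X_2;Y_1|Y_2).
\end{align}
\end{proposition}

This is one of many inequalities that follow from the resampling argument of Zhang and Yeung~\cite{zy98}. What matters here is that it involves only the profile. If a system has a conjugate, then applying Eq.~\eqref{eq:inequality} to the conjugate shows that the original satisfies $\Lambda\le\Gamma$, where
\begin{align}
\Lambda:={}&I(X_1;Y_1|X_2,X_3,Y_2),\\
\Gamma:={}&I(X_2;Y_1|X_1,X_3,Y_2)+I(X_1;Y_2|X_2,Y_1)\nonumber\\
&+I(X_3;Y_2|X_1,Y_1)+2I(X_1,X_2;Y_1|X_3).\label{eq:gamma}
\end{align}
This fails by an unbounded factor for two independent pairs of coupled spins, observed by a detector that rarely fires.

\begin{proposition}\label{prop:spins}
Let $X_1,X_2,X_3,Y_1\in\{-1,1\}$ have the law $p=(2+x_1x_2)(2+x_3y_1)/64$. Given these spins, let $Y_2\in\{0,1\}$ equal $1$ with probability $\varepsilon uv$, where $0<\varepsilon<1/513$ and
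\begin{equation}
\begin{aligned}
u&=32-x_1x_2+8(2x_2-x_1)x_3,\\
v&=8+x_1y_1.
\end{aligned}
\end{equation}
Then $\Lambda\ge c\,\varepsilon$ for a constant $c>0$, while $\Gamma=O(\varepsilon^2)$ as $\varepsilon\to0$.
\end{proposition}

Playing a term of order $\varepsilon$ against one of order $\varepsilon^2$ follows Kaced's strategy~\cite{kaced}, with a different inequality and a different distribution.

\vspace{.4cm}
\paragraph{Consequences for directed metrics.}

Call a linear combination of the $I(\bm X^{\bm a};\bm Y^{\bm b})$ a \emph{directed metric}, and call it non-negative if it is so on every system. The metrics classified in Ref.~\cite{rosas} treat all variables alike, and conjugation preserves their non-negativity by a theorem of Han~\cite{han}. Directed metrics were left there for later work. Let $u_{kl}$ be the average of the terms~\eqref{eq:elementary} with $|\bm a|=k-1$ and $|\bm b|=l-1$, for $k\in[n]$ and $l\in[m]$.

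\begin{corollary}\label{cor:metrics}
Conjugation preserves the non-negativity of all directed metrics if and only if $\min(n,m)=1$ or $n=m=2$.

For all $n$ and $m$, it preserves non-negativity among the directed metrics that are invariant under permutations of the sources and of the targets. Such a metric has a unique expansion $\sum_{k,l} c_{kl}u_{kl}$, and it is non-negative exactly when all $c_{kl}\ge0$. Furthermore, $u_{kl}^*=u_{n+1-k,\,m+1-l}$.
\end{corollary}

The invariant directed metrics therefore split into $\lceil nm/2\rceil$ symmetric dimensions ($\phi^*=\phi$) and $\lfloor nm/2\rfloor$ skew-symmetric ones ($\phi^*=-\phi$).

\vspace{.4cm}
\paragraph{Conclusion.}

As an identity, the exchange of redundancy and synergy holds for any number of sources and targets. As an operation on finite-valued systems, it is always available with one source or one target, and always available in the limit with two of each. At every other size there are systems for which it is out of reach, and the conjugate of a non-negative directed metric can be negative.

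Our conjugates match the information between sources and targets, but not the dependencies within either group, and they may need much larger alphabets than the original system. We have not determined the smallest such alphabets, nor which individual systems have a conjugate above the threshold.

\appendix

\section*{Appendix}

\section{Short proofs}
\label{app:short}

We use two facts repeatedly. First, a sum of profiles is a profile: take independent systems and pair up their corresponding variables. Second, the $E_{\bm f}$ span all arrays that vanish when some argument is empty. Indeed, the functions $\bm a\mapsto\bm 1[\bm c\subseteq\bm a]$ with $\bm c\neq\emptyset$ belong to $\mathcal B_n$ and form a basis of the set functions that vanish at $\emptyset$.

\begin{lemma}\label{lemma:pure}
The array $wE_{\bm f}$ is a profile for every $\bm f$ and every $w\ge0$. If $r\ge3$, this also holds for $w<0$.
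\end{lemma}

\begin{proof}
Write $\mathrm{II}(W_1;\dots;W_r)=\sum_J(-1)^{|J|+1}H(\bm W^J)$. Pairing $J$ with $J\cup\{k\}$ shows that, for each $k$,
\begin{equation}\label{eq:II}
\mathrm{II}(W_1;\dots;W_r)=\sum_{J\not\ni k}(-1)^{|J|+1}I(W_k;\bm W^J).
\end{equation}

We first choose secrets $S_1,\dots,S_r$ in a large finite abelian group with $\mathrm{II}(S_1;\dots;S_r)=w$. For $w\ge0$, let them all equal one variable of entropy $w$. For $w<0$ and $r\ge3$, let $H(S_1)=-w$, let $S_2$ be uniform and independent of $S_1$, and put $S_3=\dots=S_r=S_1+S_2$. Repeating a variable does not change $\mathrm{II}$, and Eq.~\eqref{eq:II} gives $\mathrm{II}(S_1;S_2;S_3)=0+0-H(S_1)=w$.

Now share $S_k$ within block $k$ by the scheme of Ref.~\cite{ito}. For each minimal set $\bm c$ with $f_k(\bm c)=1$, use fresh randomness to draw $|\bm c|$ group elements uniformly subject to having sum $S_k$, and give one to each member of $\bm c$. If $f_k(\bm a_k)=1$, then $\bm Z_k^{\bm a_k}$ determines $S_k$ and, given $S_k$, is independent of the other blocks and secrets. If $f_k(\bm a_k)=0$, then $\bm a_k$ misses a member of each $\bm c$, so $\bm Z_k^{\bm a_k}$ is independent of the other blocks and secrets. By Eq.~\eqref{eq:II}, we may replace $\bm Z_k^{\bm a_k}$ by $S_k$ in the first case, and the interaction information vanishes in the second. Doing this for each $k$ in turn gives $M=wE_{\bm f}$.
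\end{proof}

\begin{proof}[Proof of Th.~\ref{th:duality}]
Fix $\bm a_1,\dots,\bm a_r$. For $J\subseteq[r]$, let $\bm c^J$ be the tuple whose $k$-th entry is $-\bm a_k$ if $k\in J$ and $[n_k]$ otherwise. As $\dagger$ is an involution and $f_k([n_k])=1$,
\begin{align*}
M^\dagger(\bm a_1,\dots,\bm a_r)
&=\sum_{\bm f}I_\partial^{\bm f}\prod_k\big(f_k([n_k])-f_k(-\bm a_k)\big)\\
&=\sum_{J}(-1)^{|J|}M(\bm c^J).
\end{align*}
Expand each $M(\bm c^J)$ by Eq.~\eqref{eq:profile}. A term of that expansion that omits block $k$ is unchanged when $k$ is added to $J$ or removed from it, so it cancels. The term involving all blocks is $(-1)^{r+1}H(\bm Z^{-\bm a_J})$. Since $\sum_J(-1)^{|J|}=0$, the total equals
\begin{equation*}
(-1)^r\sum_J(-1)^{|J|+1}\big(H(\bm Z^{-\bm a_J})-H(\bm Z)\big),
\end{equation*}
which is $(-1)^rM(\bm a_1,\dots,\bm a_r)^*$.

For uniqueness, let $L$ be a linear map with the two stated properties. Let $e_{\bm f}$ be the family with a single unit atom at $\bm f$. By Lemma~\ref{lemma:pure}, it is a decomposition of some system. Hence the entries $\lambda_{\bm g}$ of $Le_{\bm f}$ are non-negative and, by the first part, satisfy $\sum_{\bm g}\lambda_{\bm g}E_{\bm g}=E_{\bm f^\dagger}$. Evaluating on the full blocks gives $\sum_{\bm g}\lambda_{\bm g}=1$. The $E_{\bm g}$ are distinct arrays of zeros and ones, that is, distinct vertices of a cube. So this convex combination is trivial, and $Le_{\bm f}=e_{\bm f^\dagger}$.
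\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:blocks}]
Write the array as a real combination of the $E_{\bm f}$, and apply Lemma~\ref{lemma:pure} to each summand.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:metrics}]
If $\min(n,m)=1$ or $n=m=2$, then $M^*$ is a limit of profiles by Th.~\ref{th:main}, so a non-negative metric is non-negative at $M^*$. In all other cases, the right side of Eq.~\eqref{eq:inequality} minus its left side is a non-negative metric, with sources and targets interchanged if $n=2$. Its conjugate is negative on the systems of App.~\ref{app:spins} for small $\varepsilon$.

An invariant metric is a combination of the averages $\overline M(k,l)$ of $M(\bm a,\bm b)$ over $|\bm a|=k$ and $|\bm b|=l$. The chain rule gives $\overline M(k,l)=\sum_{k'\le k,\,l'\le l}u_{k'l'}$, so an expansion exists. Apply Lemma~\ref{lemma:pure} to $\bm 1[|\bm a|\ge k]$ and $\bm 1[|\bm b|\ge l]$ with $w=1$. On the resulting system $u_{kl}=1$ and all other $u_{k'l'}$ vanish, so the metric takes the value $c_{kl}$. This gives uniqueness and, as every $u_{kl}$ is non-negative, the sign criterion. The formula for $u_{kl}^*$ follows from Eq.~\eqref{eq:cmi}, and shows that conjugation permutes the coefficients.
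\end{proof}

Theorems~\ref{th:main} and~\ref{th:cone} are proved together in the next three sections, one for each regime.

\section{Systems with one target}
\label{app:one}

Let $\mu$ be a monotone function on the subsets of $[n]$ with $\mu(\emptyset)=0$, and put $\mu^*(\bm a)=\mu([n])-\mu(-\bm a)$. For $0<\tau<\mu([n])$, the function $\bm 1[\mu>\tau]$ belongs to $\mathcal B_n$. Let $w_f(\mu)$ be the length of the set of such $\tau$ for which it equals $f$. For every non-empty collection $\bm\alpha$ of subsets,
\begin{equation}\label{eq:levels}
\min_{\bm a\in\bm\alpha}\mu(\bm a)=\sum_{f:\,f(\bm a)=1\ \forall\bm a\in\bm\alpha}w_f(\mu),
\end{equation}
because both sides measure the levels $\tau$ lying below $\mu(\bm a)$ for all $\bm a\in\bm\alpha$. Also, $\bm 1[\mu^*>\tau]=\bm 1[\mu>\mu([n])-\tau]^\dagger$ for all but finitely many $\tau$, and so
\begin{equation}\label{eq:levelsdual}
w_f(\mu^*)=w_{f^\dagger}(\mu).
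\end{equation}

\begin{proof}[Proof of Ths.~\ref{th:main} and~\ref{th:cone} for $\min(n,m)=1$]
By symmetry take $m=1$. A point of $\mathcal P_{n,1}$ is a function $\mu$ as above. Equation~\eqref{eq:levels} with $\bm\alpha=\{\bm a\}$ gives $\mu=\sum_fw_f(\mu)f$, which is a profile by Lemma~\ref{lemma:pure}. This applies in particular to $M^\dagger$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:atoms}]
For each $y$ of positive probability, let $\mu_y(\bm a)=D(p_{\bm X^{\bm a}|y}\|p_{\bm X^{\bm a}})$ be the specific information. It is monotone in $\bm a$, and $M=\sum_yp(y)\mu_y$. The Williams--Beer redundancy of an antichain $\bm\alpha$ is $\sum_yp(y)\min_{\bm a\in\bm\alpha}\mu_y(\bm a)$, and the minimum mutual information redundancy is $\min_{\bm a\in\bm\alpha}M(\bm a)$. In either case, the atoms are the unique numbers whose sums over the index sets in Eq.~\eqref{eq:levels} equal these redundancies~\cite{williams,bits}. They are therefore
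\begin{equation}\label{eq:atoms}
\sum_yp(y)\,w_f(\mu_y)\quad\text{and}\quad w_f(M),
\end{equation}
respectively.

Choose a finite abelian group $G$ with $\log|G|>\max_y\mu_y([n])$. Independently for each $y$, draw a uniform secret $S_y\in G$ and an independent label $F_y$. The label equals $f\in\mathcal B_n$ with probability $w_f(\mu_y^*)/\log|G|$, and is blank with the remaining probability. Tell every source the label. Unless it is blank, share $S_y$ according to $F_y$ as in Lemma~\ref{lemma:pure}. Let $\widetilde X_i$ be everything that source $i$ receives, over all $y$. Finally, let $\widetilde Y=(Y',S_{Y'})$, where $Y'$ has the law of $Y$ and is independent of all these choices.

Conditioning on $\widetilde Y=(y,s)$ changes only the law of the $y$-th of the independent components of $\widetilde{\bm X}^{\bm a}$. The likelihood ratio is $|G|$ when $F_y=f$ with $f(\bm a)=1$, since the shares then determine $S_y$, and it is $1$ otherwise. The specific information of $(y,s)$ is thus
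\begin{equation*}
\sum_f\frac{w_f(\mu_y^*)}{\log|G|}\,f(\bm a)\log|G|=\mu_y^*(\bm a).
\end{equation*}
Averaging shows that the new profile is $M^*$. Equations~\eqref{eq:levelsdual} and~\eqref{eq:atoms} then show that both families of atoms are reversed.
\end{proof}

\section{Systems with two sources and two targets}
\label{app:two}

\begin{proof}[Proof of Prop.~\ref{prop:hidden}]
Put $d=2^k-1$, $A_1=A$, $A_2=A\cup\{V\}$, $B_1=B$ and $B_2=B\cup\{V\}$. The complement of $A_2$ has the law of $A_1$, and likewise for $B$, so these four sets have the same entropy. It is at least $H(A|V)=d$ and at most $|G|=d+1$. Write it as $d+\eta$, with $0\le\eta\le1$.

Each of $R$ and $S$ is uniform and independent of $(V,A,B)$. Moreover, $\bm X$ is equivalent to $(V,A,R)$, $\bm Y$ to $(V,B,S)$, and the whole system to $(V,A,B,R)$. Hence
\begin{align*}
H(X_s)=H(Y_t)&=d+\eta+k,\\
H(\bm X)=H(\bm Y)&=d+2k,\\
H(\bm X,\bm Y)&=2d+2k.
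\end{align*}
The pair $(X_s,\bm Y)$ determines the whole system, because $\bm Y$ reveals $V$ and $A=A_s\setminus\{V\}$. The same holds for $(\bm X,Y_t)$. It also holds for $(X_2,Y_2)$, because $A_2\cap B_2$ is the disjoint union of $A\cap B$ and $\{V\}$, so that
\begin{equation*}
V=R+S+\sum_{g\in A_2\cap B_2}g.
\end{equation*}
All these pairs have joint entropy $2d+2k$. It follows that
\begin{gather*}
I(\bm X;\bm Y)=2k,\qquad I(X_2;Y_2)=2\eta,\\
I(X_s;\bm Y)=I(\bm X;Y_t)=k+\eta.
\end{gather*}

If $(s,t)\neq(2,2)$, then $A_s\cap B_t=A\cap B$, so $S$ is a function of $(A_s,B_t,R)$. Thus $H(X_s,Y_t)=H(A_s,B_t)+k$, and
\begin{equation*}
I(X_s;Y_t)=k+I(A_s;B_t)\ge k.
\end{equation*}
This quantity is also at most $I(X_s;\bm Y)\le k+1$, which completes the comparison with $kN_2$.
\end{proof}

\begin{lemma}\label{lemma:rays}
The cone $\mathcal P_{2,2}$ is generated by the sixteen arrays $E_{\bm f}$ and the relabellings of $N_1$ and $N_2$.
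\end{lemma}

\begin{proof}
We use the following result of Ref.~\cite{boxes}. Consider conditional distributions $P(oo'|st)$ with binary outputs and binary settings, such that the marginal of $o$ does not depend on $t$ and that of $o'$ does not depend on $s$. They form a polytope with 24 vertices. Sixteen are deterministic, with $o=o(s)$ and $o'=o'(t)$. In the other eight, both marginals are uniform and $o\oplus o'$ is a function of $(s,t)$ that vanishes on an odd number of the four pairs of settings.

Given $M\in\mathcal P_{2,2}$, define $P$ by Eq.~\eqref{eq:box}, reading each term as the corresponding difference~\eqref{eq:cone}. Then $P\ge0$, $P(00|st)=M(s,t)$, and
\begin{gather*}
\sum_{o'}P(0o'|st)=M(s,12),\quad \sum_{o}P(o0|st)=M(12,t),\\
\sum_{o,o'}P(oo'|st)=M(12,12).
\end{gather*}
So $P$ is a non-negative multiple of a point of the polytope, and these equations recover $M$ linearly from $P$. A deterministic vertex gives $E_{(f,g)}$, with $f(\{s\})=1-o(s)$ and $g(\{t\})=1-o'(t)$. Twice any other vertex gives $M(12,12)=2$ and $M(s,12)=M(12,t)=1$, with one or three of the entries $M(s,t)$ equal to $1$ and the rest equal to $0$. These are the relabellings of $N_1$ and $N_2$.
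\end{proof}

\begin{proof}[Proof of Ths.~\ref{th:main} and~\ref{th:cone} for $n=m=2$]
\emph{Density.} Let $N$ be $N_1$ or $N_2$. For each $k$ there is a system whose profile $M_k$ is within two bits of $kN$. For $N_1$, take $k$ independent copies of the system described below Eq.~\eqref{eq:rays}; for $N_2$, use Prop.~\ref{prop:hidden}.

Fix $w>0$ and take $k>w$. Draw this system with probability $w/k$, and otherwise set all four variables to a new blank symbol. Every variable reveals which case occurred. So, for non-empty $\bm a,\bm b$, the resulting profile is
\begin{equation*}
h(w/k)+\frac wk\,M_k(\bm a,\bm b),
\end{equation*}
where $h$ is the binary entropy. This tends to $wN(\bm a,\bm b)$ as $k\to\infty$. The closure of the set of profiles is closed under sums and relabellings, so it equals $\mathcal P_{2,2}$ by Lemmas~\ref{lemma:pure} and~\ref{lemma:rays}. In particular, it contains $M^\dagger$ for every system.

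\emph{Exactness for positive terms.} We use the interior-point argument familiar from entropy regions~\cite{matus}. The cone $\mathcal K$ generated by the $E_{\bm f}$ consists of profiles, and it has an interior point $K$ because the $E_{\bm f}$ span the space of arrays. Suppose that $M$ satisfies all the inequalities~\eqref{eq:cone} strictly. Then $M-\tau K\in\mathcal P_{2,2}$ for some $\tau>0$. Choose a profile $M'$ so close to $M-\tau K$ that $M-M'\in\mathcal K$. Then $M=M'+(M-M')$ is a sum of two profiles, and hence a profile. If all elementary terms of a system are positive, so are their conjugates, and this argument applies to $M^\dagger$.

\emph{A system without a conjugate.} We use the max--min distribution, a standard example in the study of conditional independence (see Refs.~\cite{studeny,csirmaz}). Let $X_2,Y_2$ be independent fair bits, and put $X_1=\max(X_2,Y_2)$ and $Y_1=\min(X_2,Y_2)$. Fixing either fair bit makes $X_1$ or $Y_1$ constant. Hence $X_1$ and $Y_1$ are independent given $X_2$, given $Y_2$, and given both, while $I(X_1;Y_1)>0$. A conjugate with sources $(A,C)$ and targets $(B,D)$ would therefore satisfy
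\begin{gather*}
I(A;B)=I(A;B|C)=I(A;B|D)=0,\\
I(C;D|A,B)=0,\qquad I(A;B|C,D)>0.
\end{gather*}
Expanding in entropies gives the identity
\begin{align*}
&I(C;D)-I(C;D|A)-I(C;D|B)+I(C;D|A,B)\\
&=I(A;B)-I(A;B|C)-I(A;B|D)+I(A;B|C,D),
\end{align*}
so $I(C;D)>I(C;D|A)+I(C;D|B)$. But Zhang and Yeung~\cite{zy97} proved that $I(A;B)=I(A;B|C)=0$ implies $I(C;D)\le I(C;D|A)+I(C;D|B)$ for finite-valued variables. Hence no conjugate exists.
\end{proof}

\section{Analysis of the spin system}
\label{app:spins}

\begin{proof}[Proof of Prop.~\ref{prop:inequality}]
No term of Eq.~\eqref{eq:inequality} contains both $X_3$ and $Y_1$. All terms are therefore unchanged if we replace the joint law by
\begin{equation*}
p(x_1,x_2,y_2)\,p(x_3|x_1,x_2,y_2)\,p(y_1|x_1,x_2,y_2).
\end{equation*}
Under this law, $\Delta:=I(X_1,X_2;Y_1|Y_2)$ equals $I(\bm X;Y_1|Y_2)$. For $i\ne j$, the chain rule gives
\begin{align*}
I(X_i;Y_1)-I(X_j;Y_1)
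&\le I(X_i;Y_1|X_j)\\
&\le I(X_i;Y_2|X_j)+I(X_i;Y_1|X_j,Y_2)\\
&\le I(X_i;Y_2|X_j)+\Delta.
\end{align*}
Add the cases $(i,j)=(1,3)$ and $(i,j)=(3,2)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:spins}]
We have $u\in\{9,23,39,57\}$ and $v\in\{7,9\}$, so $0<\varepsilon uv<1$. Under $p$, the pairs $(X_1,X_2)$ and $(X_3,Y_1)$ are independent, all spins have mean zero, $\mathbb E[X_2|X_1]=X_1/2$ and $\mathbb E[X_3|Y_1]=Y_1/2$. We treat the terms of Eq.~\eqref{eq:gamma} from last to first.

The independence of the pairs gives $I(X_1,X_2;Y_1|X_3)=0$.

Averaging over $X_2$ gives $\mathbb E[u|x_1,x_3,y_1]=63/2$, and so
\begin{equation*}
\Pr(Y_2=1|x_1,x_3,y_1)=\tfrac{63}{2}\,\varepsilon\,(8+x_1y_1).
\end{equation*}
This does not depend on $x_3$, so $I(X_3;Y_2|X_1,Y_1)=0$.

Averaging over $X_3$ gives
\begin{align*}
\mathbb E[u|x_1,x_2,y_1]&=32-x_1x_2+8x_2y_1-4x_1y_1\\
&=(8-x_1y_1)(4+x_2y_1).
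\end{align*}
Since $(8-x_1y_1)\,v=63$, we obtain
\begin{equation*}
\Pr(Y_2=1|x_1,x_2,y_1)=63\,\varepsilon\,(4+x_2y_1).
\end{equation*}
This does not depend on $x_1$, so $I(X_1;Y_2|X_2,Y_1)=0$. It also shows that $\Pr(Y_2=1)=252\,\varepsilon$.

Given $Y_2=1$, the spins have the law $puv/252$. This law does not depend on $\varepsilon$, and is proportional to
\begin{equation}\label{eq:fired}
\big[(2+x_1x_2)\,u(x_1,x_2,x_3)\big]\big[(2+x_3y_1)(8+x_1y_1)\big].
\end{equation}
The first bracket does not involve $y_1$ and the second does not involve $x_2$. So on this event $X_2$ and $Y_1$ are independent given $(X_1,X_3)$. Therefore $\Gamma=(1-252\varepsilon)\,g(\varepsilon)$, where $g(\varepsilon)$ is the value of $I(X_2;Y_1|X_1,X_3)$ under the law
\begin{equation*}
\frac{p\,(1-\varepsilon uv)}{1-252\,\varepsilon}
\end{equation*}
of the spins given $Y_2=0$. This formula defines a strictly positive law for all $|\varepsilon|<1/513$, including negative $\varepsilon$. Hence $g$ is smooth and non-negative on that interval. As $g(0)=0$, it follows that $g'(0)=0$ and $\Gamma=O(\varepsilon^2)$.

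Finally, fix $(x_2,x_3)$ in Eq.~\eqref{eq:fired}. What remains is $8+x_1y_1$, times a positive function of $x_1$, times a positive function of $y_1$. Its odds ratio is $81/49\neq1$, so $c_0:=I(X_1;Y_1|X_2,X_3,Y_2=1)$ is positive. It does not depend on $\varepsilon$, and $\Lambda\ge252\,c_0\,\varepsilon$.
\end{proof}

\begin{proof}[Proof of Ths.~\ref{th:main} and~\ref{th:cone} in the remaining cases]
Interchanging sources and targets if necessary, assume $n\ge3$ and $m\ge2$. Extend the system of Prop.~\ref{prop:spins} by independent fair bits. Conditioning on these bits changes nothing, so the conjugates of the two sides of Eq.~\eqref{eq:inequality} are still $\Lambda$ and $\Gamma$. Given $C$, choose $\varepsilon$ so small that $\Lambda>C^2\Gamma$, and then choose
\begin{equation*}
0<\delta<\frac{\Lambda-C^2\Gamma}{8C}.
\end{equation*}

The left side of Eq.~\eqref{eq:inequality} is an elementary term. By the chain rule, its right side is a sum of seven elementary terms, counted with multiplicity. If a system satisfied Eq.~\eqref{eq:approx}, then applying Prop.~\ref{prop:inequality} to its first three sources and first two targets would give
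\begin{equation*}
C^{-1}\Lambda-\delta\le C\,\Gamma+7\delta,
\end{equation*}
contradicting the choice of $\delta$. This proves Th.~\ref{th:main}(iii).

For the same spin system, $M^\dagger$ belongs to $\mathcal P_{n,m}$ and violates Eq.~\eqref{eq:inequality}, which holds on the closure of the set of profiles. This completes the proof of Th.~\ref{th:cone}.
\end{proof}

\end{document}
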